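# Hierarchical Mixtures of Experts: Norm Separation and Optimal Approximation at Every Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical approximation rates for hierarchical mixtures of experts (HME) let the gating weights diverge, and they are the same for one layer of gates as for many. We determine what depth contributes when the weights are bounded and the width and biases are free. Fitting $N$ alternating labels on an interval to error $\epsilon$ at depth $D$ requires gate norm $\Theta\big(N^{2^D/(2^D-1)}\log(1/\epsilon)\big)$, so any two depths are polynomially separated. In dimension $d$, every HME of depth $D$ and gate norm $B$ is an average of hard decision trees that use $O\big(B^{d(1-2^{-D})}\big)$ leaves in expectation, however many experts it has. From this representation we obtain the optimal approximation rate, up to logarithmic factors, for every depth, dimension and Hölder smoothness $s$. With logistic experts and $2s<d+1$, the rate is $B^{-\beta}$, where $\beta=s\min\{1,(1-2^{-D})(d+1)/(d+1-2s)\}$. Each layer therefore improves the exponent until depth $\lceil\log_2((d+1)/2s)\rceil$, and no later layer does.

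## 1. Introduction

A mixture of experts combines simple predictors through a softmax gate (Jacobs et al. 1991). A hierarchical mixture of experts (HME) arranges such gates in a tree, so that an input reaches its expert through successively finer decisions (Jordan and Jacobs 1994). The classical approximation theory of this model shows no benefit from the tree. Jiang and Tanner (1998, 1999a) proved that $m$ experts in at most $d$ layers approximate twice-differentiable targets on $[0,1]^d$ at rate $m^{-2/d}$. They then obtained the same rate with a single layer (Jiang and Tanner 1999b). These arguments drive the gates toward indicator functions, which requires diverging weights. Estimation theory, in contrast, confines the weights to a compact set (Nguyen et al. 2024).

This leaves two questions open. How well can an HME with bounded weights approximate a smooth function, and how many layers does it need to do so? We answer both for the model with affine softmax gates and logistic experts (§3). We bound the norm of each weight vector by $B$ and place no restriction on the biases or the number of experts.

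We begin with an explicit task, that of fitting $N$ alternating labels on an interval (§4.1). At depths $1,2,3,\ldots$ the optimal gate norm grows as $N^2,N^{4/3},N^{8/7},\ldots$. We then show that the norm and the depth limit how many experts an HME can put to use (§4.2). Perturbing the biases turns the model into a random hard decision tree with the same mean. Only $O(B^{d(1-2^{-D})})$ leaves of this tree are reachable in expectation.

This bound leads to the optimal approximation rate on Hölder classes (§4.3). The number of layers needed for the best exponent is logarithmic in the ratio of dimension to smoothness. For the twice-differentiable targets of Jiang and Tanner, one layer is optimal exactly when $d\le7$. For larger $d$, the required depth is $\lceil\log_2((d+1)/4)\rceil$.

The paper makes three contributions.

- **A separation between any two depths.** We find the optimal gate norm for the alternating task up to a constant factor, jointly in the number of points and the error. The lower bound allows any width, any biases and any monotone experts. The upper bound uses $O(N)$ constant experts.

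- **An effective number of experts.** We bound the size of the hard trees that represent an HME in terms of its norm, depth and input dimension alone. This also determines the capacity of the model up to one logarithmic factor.

- **Optimal rates and the optimal depth.** We prove upper and lower approximation bounds that match up to logarithmic factors, for every depth, dimension, smoothness and $L^p$ norm.

### 1.1. Related Work

**Mixtures of experts.** Zeevi et al. (1998) and Jiang and Tanner (1998, 1999a,b) bound approximation error by the number of experts. Daniely et al. (2012) show that a single multiclass linear predictor can approximate any decision tree of halfspaces, again without a norm constraint. Petrov et al. (2024) give an upper bound on the inverse temperature needed for approximation by one softmax attention head. Nguyen et al. (2024, 2025) study parameter estimation under hierarchical gates. We know of no earlier result that separates two depths of an HME in weight norm.

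**Depth separation in norm.** Ongie et al. (2020) and Parkinson et al. (2024) separate depths $2$ and $3$ for ReLU networks of unbounded width. Xiao and Jia (2026) separate these depths for circuits of logit units, in which a gate scores the outputs of earlier units rather than the input. We use the same budget as they do, the largest weight norm with biases uncharged. We also use their device of comparing routing scores on two inputs so that the biases cancel.

**Ridge functions and convex approximation.** Our local approximation step adapts the representation of smooth functions by ridge functions (Barron 1993, Bach 2017). The critical smoothness $(d+1)/2$ for threshold units appears in Yang and Zhou (2024) and Mao et al. (2024). Random-sign lower bounds for norm-constrained networks appear in Jiao et al. (2023). Our packing argument for one gate uses the parametrization of monotone sets by Minty (1962). It is close to the approximation of convex bodies by polytopes (Dudley 1974, Arya et al. 2012). The exponents $1-2^{-D}$ also arise, from a similar recursion, in batched bandits (Perchet et al. 2016).

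## 2. Preliminaries

Inputs lie in $Q=[0,1]^d$, and $\|\cdot\|$ is the Euclidean norm. Approximation errors are measured in $L^p(Q)$. We write $\sigma(u)=1/(1+e^{-u})$. A *gate* with weights $w_k\in\mathbb R^d$ and biases $b_k\in\mathbb R$ selects its $k$th child with probability

$$
\pi_k(x)=\frac{\exp(w_k^\top x+b_k)}{\sum_j\exp(w_j^\top x+b_j)}.
$$

For $s>0$, let $s_0=\lceil s\rceil-1$. The norm $\|f\|_{C^s}$ is the maximum of the supremum norms on $\mathbb R^d$ of the derivatives of order at most $s_0$ and the $(s-s_0)$-Hölder constants of those of order $s_0$. Fix $H\ge1$ and define

$$
\mathcal H^s=\{f:\ \|f\|_{C^s}\le H,\ \ f(Q)\subseteq[1/4,3/4]\}.
$$

For $s=2$ this is, up to constants, the class of Jiang and Tanner with the logistic link.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d,s,H$ and the depth $D$. The notation $\widetilde\Theta$ also hides powers of $\log B$.

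## 3. The Hierarchical Mixture of Experts

**Definition 1 (HME).** An HME of depth $D$ is a finite rooted tree whose leaves all lie at level $D$. Each internal node carries a gate over its children, and each leaf $\ell$ carries an expert $h_\ell(x)=\sigma(a_\ell^\top x+c_\ell)$. Let $P_v(x)$ be the product of the gate probabilities along the path from the root to $v$. The output is

$$
g(x)=\sum_\ell P_\ell(x)h_\ell(x).
$$

The *gate norm* is the largest norm of a gate weight. The *norm* is the larger of the gate norm and $\max_\ell\|a_\ell\|$.

Depth $1$ is the ordinary mixture of experts. A gate may have one child, so depth $D$ includes all smaller depths.

**Hard trees.** A *hard tree* has the same parameters as an HME. Each gate sends $x$ to the child with the largest score $w_k^\top x+b_k$, with ties broken in a fixed order. Leaf $\ell$ outputs $\mathbf 1\{a_\ell^\top x+c_\ell>0\}$. The inputs that reach any given node form a convex set. We write $M(T,Z)$ for the number of leaves of a hard tree $T$ reached by points of $Z$.

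Given an HME $g$, add a standard Gumbel variable to each gate bias and a standard logistic variable to each expert bias, all independent. Let $T_g$ be the random hard tree with these parameters. The same noise is used for all inputs.

**Lemma 2 (Hard-tree representation).** *For every $x$, we have $g(x)=\mathbb E\,T_g(x)$.*

**Coarse-to-fine routing.** A rough calculation shows why depth should matter. Suppose a gate divides an interval of length $\rho$ into cells of length $\rho'$. The slope of the leading score must change by about $1/\rho'$ at each of $\rho/\rho'$ boundaries. The leading score is convex, so these changes accumulate, and the gate needs norm about $\rho/\rho'^2$. A child gate chooses its slopes afresh, and has only its own cell to divide. A budget $B$ thus gives cell lengths $\rho_j=\sqrt{\rho_{j-1}/B}$, or $\rho_D=B^{-(1-2^{-D})}$. The next lemma attains this resolution. Set

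$$
\alpha_D=\frac{2^D}{2^D-1}.
$$

**Lemma 3 (Localization).** *Let $0<r\le1$ and $0<\eta<1/2$. There is a tree of gates of depth $D$, with at most $(5^D/r)^d$ leaves and gate norm at most*

$$
6\sqrt d\;r^{-\alpha_D}\log(4dD/\eta),
$$

*whose leaves have centers $z_\ell\in Q$ with the following property. For every $x\in Q$, the leaves with $\|x-z_\ell\|_\infty>r$ have total probability at most $\eta$.*

Both lemmas are proved in Appendix A.

## 4. Structural Results

We first show that coarse-to-fine routing is optimal on an explicit task. We then bound the size of $T_g$ for an arbitrary HME, and use this bound to find the approximation rate for smooth functions. Appendix B contains the proofs.

### 4.1. A Separation at Every Depth

Let $d=1$. The *alternating task* consists of the points and labels

$$
x_i=i/N,\qquad y_i=i\bmod2,\qquad i=0,\ldots,N.
$$

An HME has error at most $\epsilon$ if $|g(x_i)-y_i|\le\epsilon$ for all $i$. Let $B_D^*(N,\epsilon)$ be the infimum of the gate norm over all such models of depth $D$.

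**Theorem 4 (Depth separation).** *For every $D\ge1$, uniformly over $N\ge3$ and $0<\epsilon\le1/4$,*

$$
B_D^*(N,\epsilon)=\Theta\!\left(N^{2^D/(2^D-1)}\log\frac1\epsilon\right).
$$

*The lower bound holds even if the experts are arbitrary monotone functions into $[0,1]$. The upper bound is attained with at most $3\cdot5^DN$ constant experts.*

Every added layer thus saves a power of $N$, and no increase in width can recover that saving. The lower bound follows a nested sequence of intervals down the tree. At each level, it finds a subinterval on which the routing distributions still share substantial mass. If the norm is too small, the last interval contains three consecutive points, and no monotone expert fits their labels.

### 4.2. The Effective Number of Experts

An HME of bounded norm can have arbitrarily many leaves, and each has positive probability at every input. After the biases are perturbed, few of them remain reachable.

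**Theorem 5 (Effective number of experts).** *If $g$ has depth $D$ and gate norm at most $B\ge1$, then*

$$
\mathbb E\,M(T_g,Q)\le C\,B^{d(1-2^{-D})},
$$

*where $C$ depends only on $d$ and $D$.*

The proof shows that one gate divides a convex cell into $O(\sqrt{B^dV})$ parts in expectation, where $V$ is the volume of the cell enlarged by $1/B$. The enlarged cells at one level have bounded expected total volume. The expected cell counts therefore satisfy $m_j\le C\sqrt{B^dm_{j-1}}$.

The next result shows that the exponent cannot be improved. Let $n_D(B)$ be the largest size of a subset of $Q$ on which every binary labeling can be fitted to error $1/4$ at depth $D$ and gate norm at most $B$.

**Proposition 6 (Capacity).** *For $B\ge2$,*

$$
c\,B^{d(1-2^{-D})}\le n_D(B)\le C\,B^{d(1-2^{-D})}\log B.
$$

### 4.3. Optimal Approximation

For $1\le p\le\infty$, define the worst-case approximation error

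$$
\mathcal E_D(B)=\sup_{f\in\mathcal H^s}\ \inf_{g:\ \text{depth }D,\ \text{norm}\le B}\ \|f-g\|_{L^p(Q)}.
$$

**Theorem 7 (Optimal approximation at every depth).** *For all $d,D\ge1$, $s>0$ and $1\le p\le\infty$, we have $\mathcal E_D(B)=\widetilde\Theta(B^{-\beta_D})$ as $B\to\infty$, where*

$$
\beta_D=
\begin{cases}
s\,\dfrac{(1-2^{-D})(d+1)}{d+1-2s}&\text{if } 2^D<\dfrac{d+1}{2s},\\[2ex]
s&\text{otherwise.}
\end{cases}
$$

*If only the gate norm is bounded and $2s<d+1$, the first expression is the exponent at every depth.*

The exponent increases strictly up to depth

$$
D^*=\max\left\{1,\ \left\lceil\log_2\frac{d+1}{2s}\right\rceil\right\}
$$

and is constant from there on. Table 1 lists its values for $s=2$.

| $d$ | $D=1$ | $D=2$ | $D=3$ | $D=4$ | $D^*$ |
|---|---|---|---|---|---|
| 7 | 2 | 2 | 2 | 2 | 1 |
| 15 | 4/3 | 2 | 2 | 2 | 2 |
| 31 | 8/7 | 12/7 | 2 | 2 | 3 |
| 63 | 16/15 | 8/5 | 28/15 | 2 | 4 |

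*Table 1. The exponent $\beta_D$ for twice-differentiable targets.*

The optimal construction uses width as well as depth. The gates localize the input to a cell of radius $r\approx B^{-(1-2^{-D})}$. Within each cell, a convex combination of many steep experts resolves the target at a scale much finer than $r$. This scale improves as the cells shrink, until it reaches the limit $1/B$ set by the slopes of the experts.

For the lower bound, we test the model against a target with $N^d$ oscillations of random sign. We apply Theorem 5 twice. On the cube, it bounds the number of parameters that $T_g$ can use to match the signs. On a line, it bounds the number of oscillations across which $T_g$ changes at all. The two bounds together produce the factor $d+1$ in the exponent.

## 5. Conclusion

Under a norm constraint, each layer of an HME reduces the scale at which inputs can be routed. This gives a sharp separation between any two depths and a capacity bound independent of width. On Hölder classes, it gives the optimal approximation exponent at every depth and the exact depth at which that exponent stops improving. We have not determined the logarithmic factors in Proposition 6 and Theorem 7, or the best dependence of the constants on $d$ and $D$.

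## References

Arya S, da Fonseca GD, Mount DM (2012) Optimal area-sensitive bounds for polytope approximation. *SoCG*.

Bach F (2017) Breaking the curse of dimensionality with convex neural networks. *J. Machine Learning Res.* 18.

Barron AR (1993) Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39.

Bretagnolle J, Huber C (1979) Estimation des densités: risque minimax. *Z. Wahrsch. Verw. Gebiete* 47.

Daniely A, Sabato S, Shalev-Shwartz S (2012) Multiclass learning approaches: A theoretical comparison with implications. *NeurIPS*.

Dudley RM (1974) Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10.

Jacobs RA, Jordan MI, Nowlan SJ, Hinton GE (1991) Adaptive mixtures of local experts. *Neural Comput.* 3.

Jiang W, Tanner MA (1998) Hierarchical mixtures-of-experts for exponential family regression models with generalized linear mean functions: A survey of approximation and consistency results. *UAI*.

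Jiang W, Tanner MA (1999a) Hierarchical mixtures-of-experts for exponential family regression models: Approximation and maximum likelihood estimation. *Ann. Statist.* 27.

Jiang W, Tanner MA (1999b) Hierarchical mixtures-of-experts for generalized linear models: Some results on denseness and consistency. *AISTATS*.

Jiao Y, Wang Y, Yang Y (2023) Approximation bounds for norm constrained neural networks with applications to regression and GANs. *Appl. Comput. Harmon. Anal.* 65.

John F (1948) Extremum problems with inequalities as subsidiary conditions. *Studies and Essays Presented to R. Courant*.

Jordan MI, Jacobs RA (1994) Hierarchical mixtures of experts and the EM algorithm. *Neural Comput.* 6.

Mao T, Siegel JW, Xu J (2024) Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. Preprint.

McFadden D (1974) Conditional logit analysis of qualitative choice behavior. *Frontiers in Econometrics*.

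Minty GJ (1962) Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29.

Nguyen H, Han X, Harris C, Saria S, Ho N (2024) On expert estimation in hierarchical mixture of experts: Beyond softmax gating functions. arXiv:2410.02935.

Nguyen H, Ho N, Rinaldo A (2025) Convergence rates for softmax gating mixture of experts. arXiv:2503.03213.

Ongie G, Willett R, Soudry D, Srebro N (2020) A function space view of bounded norm infinite width ReLU nets: The multivariate case. *ICLR*.

Parkinson S, Ongie G, Willett R, Shamir O, Srebro N (2024) Depth separation in norm-bounded infinite-width neural networks. *COLT*.

Perchet V, Rigollet P, Chassang S, Snowberg E (2016) Batched bandit problems. *Ann. Statist.* 44.

Petrov A, Torr PHS, Bibi A (2024) Prompting a pretrained transformer can be a universal approximator. *ICML*.

Xiao J, Jia H (2026) Consideration circuits: Depth separation and universality beyond a single softmax. arXiv:2610.04143.

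Yang Y, Zhou DX (2024) Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. *Constr. Approx.*

Zeevi AJ, Meir R, Maiorov V (1998) Error bounds for functional approximation and estimation using mixtures of experts. *IEEE Trans. Inform. Theory* 44.

## Appendix A. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Under independent standard Gumbel perturbations, child $k$ has the largest score with probability $\pi_k(x)$ (McFadden 1974). Different gates have independent noise, so $x$ reaches leaf $\ell$ with probability $P_\ell(x)$. Independently, that leaf outputs $1$ with probability $h_\ell(x)$. ∎

*Proof of Lemma 3.* Put $\lambda=r^{-\alpha_D}$, $\rho_j=\lambda^{-(1-2^{-j})}$ and $L=\frac43\log(4dD/\eta)\ge1$. Then $1=\rho_0\ge\cdots\ge\rho_D=r$ and $\rho_{j-1}/\rho_j^2=\lambda$.

Give the root center $0$. A node at level $j-1$ with center $z$ has one child for each $z'\in z+\rho_j\mathbb Z^d$ with $\|z'-z\|_\infty\le\rho_{j-1}+\rho_j$. That child has center $z'$ and score

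$$
\frac L{\rho_j^2}\left(\|x-z\|^2-\|x-z'\|^2\right).
$$

This score is affine in $x$. Its weight $2L(z'-z)/\rho_j^2$ has norm at most $4\sqrt d\,L\lambda$. The node has at most $(5\rho_{j-1}/\rho_j)^d$ children. These two facts give the stated bounds on the norm and the number of leaves.

Suppose $\|x-z\|_\infty\le\rho_{j-1}$. The gate selects the coordinates $z_i'$ independently, with probabilities proportional to $\exp(-L(x_i-z_i')^2/\rho_j^2)$. The nearest candidate contributes at least $e^{-L/4}$. The candidates farther than $\rho_j$ contribute at most $2\sum_{k\ge1}e^{-Lk^2}\le4e^{-L}$. Hence $\|x-z'\|_\infty>\rho_j$ with probability at most $4de^{-3L/4}=\eta/D$.

Take a union bound over the levels. Finally, project each leaf center onto $Q$, which does not increase its $\ell_\infty$ distance to any $x\in Q$. ∎

## Appendix B. Proofs for Section 4

Throughout this appendix, $R=B^{1-2^{-D}}$.

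### B.1. Proof of Theorem 4

**Upper bound.** Apply Lemma 3 with $r=1/(3N)$ and $\eta=\epsilon/2$. Each leaf center is within $r$ of at most one $x_i$. If there is such a point, give the leaf a constant expert within $\epsilon/2$ of $y_i$. Otherwise give it any constant expert. The error is at most $\epsilon$, and the gate norm is at most $6(3N)^{\alpha_D}\log(8D/\epsilon)$.

**The mass shared by one gate.** For the lower bound, fix a model with gate norm $B$ and error at most $\epsilon$. For a gate $v$, let $\mu_v(x)=\sum_k\pi_k(x)w_k\in[-B,B]$. For an interval $J=[a,b]$, the biases and normalizing constants cancel in the symmetrized Kullback–Leibler divergence:

$$
\kappa_v(J):=\mathrm{KL}\big(\pi(a)\,\|\,\pi(b)\big)+\mathrm{KL}\big(\pi(b)\,\|\,\pi(a)\big)=(b-a)\big(\mu_v(b)-\mu_v(a)\big).\tag{1}
$$

Each $\log\pi_k$ is concave, so $\pi_k$ attains its minimum over $J$ at an endpoint. The inequality of Bretagnolle and Huber (1979) bounds total variation distance by $\sqrt{1-e^{-\mathrm{KL}}}$. It follows that

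$$
\sum_k\min_J\pi_k=\sum_k\min\{\pi_k(a),\pi_k(b)\}\ge\Phi(\kappa_v(J)),\qquad \Phi(\kappa):=1-\sqrt{1-e^{-\kappa}}.\tag{2}
$$

The function $\Phi$ is continuous, convex and decreasing, with $\Phi(0)=1$ and $\Phi(\kappa)\ge e^{-\kappa}/2$.

**Nested intervals.** Put $\lambda=(N/3)^{\alpha_D}\ge1$, $n_j=\lfloor\lambda^{2^{-j}}\rfloor$ and $\bar\kappa=2^{D+2}B/\lambda$. Let

$$
W_j(I)=\sum_{v\text{ at level }j}\ \min_IP_v .
$$

We construct closed intervals $[0,1]=I_0\supseteq\cdots\supseteq I_D$ with $|I_j|=1/(n_1\cdots n_j)$ and $W_j(I_j)\ge\Phi(\bar\kappa)^j$.

The case $j=0$ is immediate. Given $I_{j-1}$, divide it into $n_j$ equal pieces $J$. For each gate $v$, the right side of (1) telescopes over the pieces. Since $n_i\ge\lambda^{2^{-i}}/2$, the average of $\kappa_v(J)$ is at most

$$
\frac{2B}{(n_1\cdots n_j)\,n_j}\le\frac{2^{j+2}B}{\lambda}\le\bar\kappa .
$$

By (2),

$$
W_j(J)\ge\sum_{v\text{ at level }j-1}\Big(\min_{I_{j-1}}P_v\Big)\,\Phi(\kappa_v(J)).
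$$

By Jensen's inequality, the average of the right side over $J$ is at least $W_{j-1}(I_{j-1})\Phi(\bar\kappa)$. Choose as $I_j$ a piece that attains at least the average.

**Three consecutive points.** We have $|I_D|\ge\lambda^{-(1-2^{-D})}=3/N$, so $I_D$ contains three consecutive sample points. On three alternating labels, the errors of a monotone function into $[0,1]$ sum to at least $1$. Because the labels are binary,

$$
|g(x_i)-y_i|=\sum_\ell P_\ell(x_i)\,|h_\ell(x_i)-y_i|.
$$

Summing over the three points gives $3\epsilon\ge W_D(I_D)\ge\Phi(\bar\kappa)^D$.

Since $3\epsilon\le3/4$, this forces $\bar\kappa\ge c$. It also gives $\log(1/\epsilon)\le D(\bar\kappa+\log2)+\log3$. Together these imply $\log(1/\epsilon)\le C\bar\kappa$, which is the lower bound. ∎

### B.2. Proof of Theorem 5

We first treat a single gate.

**Lemma 8 (Children selected by one gate).** *Consider a gate whose weights have norm at most $B>0$, and add independent standard Gumbel variables $G_k$ to its biases. Let $Z$ be a nonempty subset of a rectangular box, in any orientation, with side lengths $l_1,\ldots,l_d>0$. The expected number of children that have the largest score at some point of $Z$ is at most*

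$$
e\prod_{i=1}^d\left(1+3\sqrt{dBl_i}\right).
$$

*Proof.* We may assume that there are at least two children. Call child $k$ *strong* if, at some $x_k\in Z$, its perturbed score exceeds every other by more than $1$. Define

$$
\tau_k=\inf_{x\in Z}\Big[\max_{j\ne k}\,(w_j^\top x+b_j+G_j)-w_k^\top x-b_k\Big],
$$

which is independent of $G_k$. If $k$ has the largest score somewhere in $Z$, then $G_k\ge\tau_k$. If $G_k>\tau_k+1$, then $k$ is strong. Concavity of $u\mapsto1-e^{-u}$ gives

$$
\Pr(G_k>\tau+1)=1-\exp(-e^{-\tau}/e)\ge e^{-1}\Pr(G_k\ge\tau)
$$

for every $\tau$. The expectation in the lemma is therefore at most $e$ times the expected number of strong children.

We bound that number deterministically. Let $j\ne k$ be strong, and add the inequalities that compare their scores at $x_k$ and at $x_j$. The biases and the noise cancel, leaving

$$
(w_k-w_j)^\top(x_k-x_j)>2.
$$

Use coordinates aligned with the box. Let $A$ be the diagonal matrix with entries $\sqrt{l_i/B}$, and put $q_k=Aw_k+A^{-1}x_k$. Since $\|u+u'\|^2\ge4u^\top u'$, we obtain $\|q_k-q_j\|^2>8$.

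The $i$th coordinates of all the $q_k$ lie in one interval of length $3\sqrt{Bl_i}$. These points are thus covered by at most $\prod_i(1+3\sqrt{dBl_i})$ cubes of diameter $1$, and each cube contains at most one of them. ∎

**Enlarged cells.** Let $Q_v$ be the convex set of points of $Q$ that $T_g$ routes through $v$. Let $Q_v^+$ be its open $1/B$-neighborhood, which lies in $[-1,2]^d$. At level $j$, let $M_j$ be the number of nonempty cells and let $S_j=\sum_v\operatorname{vol}(Q_v^+)$. These quantities depend only on the noise of the gates above level $j$.

A ball of radius $1/B$ lies in a box with sides $2/B$. By Lemma 8, any gate selects at most $C_0=e(1+3\sqrt{2d})^d$ children on this ball in expectation. Conditioning on one level at a time shows that the ball reaches at most $C_0^j$ nodes at level $j$ in expectation. A point $x$ belongs to $Q_v^+$ only if the ball centered at $x$ reaches $v$. Integrating over $x$ gives

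$$
\mathbb E\,S_j\le3^dC_0^j.\tag{3}
$$

**The recursion.** By John's theorem (John 1948), a convex body contains an ellipsoid whose concentric dilation by the factor $d$ contains the body. Each nonempty $Q_v^+$ therefore lies in a rectangular box of volume at most $C\operatorname{vol}(Q_v^+)$. Every side $l_i$ of this box is at least $2/B$, so $1+3\sqrt{dBl_i}\le4\sqrt{dBl_i}$.

Condition on the noise of the gates above level $j-1$, and apply Lemma 8 to each nonempty cell at that level. The conditional expectation of $M_j$ is at most

$$
C\sum_v\sqrt{B^d\operatorname{vol}(Q_v^+)}\le C\sqrt{B^dM_{j-1}S_{j-1}}.
$$

Taking expectations and using Cauchy–Schwarz and (3) gives $\mathbb EM_j\le C\sqrt{B^d\,\mathbb EM_{j-1}}$. Since $M_0=1$, induction yields $\mathbb EM_j\le CB^{d(1-2^{-j})}$. ∎

### B.3. Random Signs and Proof of Proposition 6

**Lemma 9 (Signs poorly correlated with small trees).** *Let $Z\subset\mathbb R^d$ have $n\ge2$ points. Let $\Delta(T)\in\{-1,0,1\}^k$ be any function of the outputs of $T$ on $Z$. There is $\xi\in\{-1,1\}^k$ such that every hard tree $T$ of depth $D$ satisfies*

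$$
\xi^\top\Delta(T)\le C\,\|\Delta(T)\|\sqrt{M(T,Z)\log n}.
$$

*Proof.* Fix $M\le n$. We count the outputs on $Z$ of trees with $M(T,Z)=M$. Deleting the nodes that $Z$ does not reach leaves these outputs unchanged. The remaining ordered tree has at most $DM$ edges, so it has one of at most $4^{DM+1}$ shapes.

A given shape has at most $u=(D+1)M(d+1)$ parameters. Its outputs are determined by the signs of at most $q=n(D^2M^2+M)$ linear forms in these parameters. An arrangement of $q$ hyperplanes in $\mathbb R^u$ has at most $\sum_{i\le u}2^i\binom qi\le(2q+1)^u$ faces. Hence $\Delta(T)$ takes at most $n^{C_1M}$ values, for a constant $C_1$.

Choose $\xi$ uniformly at random. For each fixed $\Delta$, Hoeffding's inequality gives $\Pr(\xi^\top\Delta>\|\Delta\|\sqrt{2t})\le e^{-t}$. Take $t=C_1M\log n+M\log4$. The total failure probability, over all values of $\Delta$ and all $M$, is at most $\sum_{M\ge1}4^{-M}<1$. ∎

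*Proof of Proposition 6.* Suppose that every labeling of $n\ge2$ points can be fitted. Apply Lemma 9 with $\Delta(T)=(2T(x)-1)_{x\in Z}$, and let $g$ fit the labeling $(1+\xi)/2$. Lemma 2, Jensen's inequality and Theorem 5 give

$$
n/2\le\mathbb E\,\xi^\top\Delta(T_g)\le C\sqrt{nR^d\log n}.
$$

Thus $n\le CR^d\log B$.

For the lower bound, one point suffices when $B$ is bounded. For large $B$, apply Lemma 3 with $\eta=1/8$ and $r=C/R$, where $C$ is large enough that the gate norm is at most $B$. A grid of spacing $3r$ has at least $cR^d$ points in $Q$, and each leaf center is within $\ell_\infty$ distance $r$ of at most one of them. Constant experts within $1/8$ of the corresponding labels fit any labeling. ∎

### B.4. Lower Bounds for Theorem 7

It suffices to consider $p=1$. We prove two bounds, and the larger one gives the stated exponent.

**The depth-dependent bound.** Assume $2s<d+1$. We show that

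$$
\mathcal E_D(B)\ge c\,(R^{d+1}\log B)^{-s/(d+1-2s)},\tag{4}
$$

using only the bound on the gate norm.

Let $A=[1/8,3/8]^d$, and let $e_1$ be the first coordinate vector. Fix a smooth function $\phi$, compactly supported in $(0,1)^d$, that equals $1$ on $A$ and $-1$ on $A+e_1/2$. Let $N$ be a positive integer, and let $z$ range over $\{0,\ldots,N-1\}^d$. For a function $F$ and $a\in\mathbb R^d$, define

$$
\Delta^a(F)_z=F\Big(\frac{z+a}N\Big)-F\Big(\frac{z+a+e_1/2}N\Big).
$$

Apply Lemma 9 to $\Delta^0$, which depends on $2N^d$ points, to obtain signs $\xi_z$. A translate of a hard tree is a hard tree. The same signs therefore satisfy

$$
\xi^\top\Delta^a(T)\le C\,\|\Delta^a(T)\|\sqrt{M(T,Q)\log(2N)}\tag{5}
$$

for every $a\in A$ and every hard tree $T$ of depth $D$.

Define a target and a linear functional by

$$
f(x)=\frac12+c_0N^{-s}\sum_z\xi_z\,\phi(Nx-z),\qquad
\mathcal L(F)=4^d\int_A\xi^\top\Delta^a(F)\,da .
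$$

The bumps have disjoint supports, so $f\in\mathcal H^s$ for a small constant $c_0$ independent of $N$. Direct calculation gives

$$
\mathcal L(f)=2c_0N^{d-s},\qquad|\mathcal L(F)|\le(4N)^d\|F\|_{L^1(Q)}.\tag{6}
$$

Let $g$ have depth $D$ and gate norm at most $B$, and fix $a\in A$. The pairs of points in $\Delta^a$ lie on $N^{d-1}$ unit segments in $Q$ parallel to $e_1$. On each segment $J$, the pairs span disjoint intervals.

Each leaf cell meets $J$ in an interval, on which the output of that leaf changes at most once. At most $2M(T_g,J)$ pairs on $J$ therefore receive different outputs. The restriction of $g$ to $J$ is an HME on $[0,1]$ with gate norm at most $B$, and its random hard tree is the restriction of $T_g$. Theorem 5 in dimension $1$ gives

$$
\mathbb E\|\Delta^a(T_g)\|^2\le CN^{d-1}R.
$$

Theorem 5 in dimension $d$ gives $\mathbb EM(T_g,Q)\le CR^d$. By Lemma 2, (5) and Cauchy–Schwarz,

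$$
\mathcal L(g)=\mathbb E\,\mathcal L(T_g)\le C\sqrt{N^{d-1}R^{d+1}\log(2N)}.
$$

Take $N=\lceil C_2(R^{d+1}\log B)^{1/(d+1-2s)}\rceil$. For a large enough constant $C_2$, the right side is at most $c_0N^{d-s}$. Then (6) gives $\|f-g\|_{L^1(Q)}\ge c_04^{-d}N^{-s}$, which proves (4).

**A floor at every depth.** We next show that, for every $s>0$ and $B\ge2$,

$$
\mathcal E_D(B)\ge c\,(B\log B)^{-s}.\tag{7}
$$

Let $g$ have norm at most $B$, and allow the first coordinate $x_1$ to be complex, with $|\operatorname{Im}x_1|\le1/B$. Every term $\exp(w_k^\top x+b_k)$ has argument in $[-1,1]$, and $\cos1>1/2$. Each gate is therefore holomorphic on this strip and satisfies $\sum_k|\pi_k|\le2$. The same argument gives $|h_\ell|\le2$. Hence $|g|\le2^{D+1}$ on the strip, and Cauchy's estimate gives $|\partial_1^kg|\le2^{D+1}k!\,B^k$ at real points.

Let $\delta=1/(kB)$, and let $\nabla_\delta^k$ be the $k$th forward difference in $x_1$ with step $\delta$. Then

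$$
|\nabla_\delta^kg|\le\delta^k\sup|\partial_1^kg|\le2^{D+1}.
$$

For a small constant $c_0$, the function $f(x)=\frac12+c_0\delta^s\cos(\pi x_1/\delta)$ belongs to $\mathcal H^s$. It satisfies $|\nabla_\delta^kf|=2^kc_0\delta^s|\cos(\pi x_1/\delta)|$.

Integrate over the half of $Q$ with $x_1\le1/2$. All shifted points remain in $Q$, because $k\delta\le1/2$. The integral of $|\nabla_\delta^k(f-g)|$ is thus at most $2^k\|f-g\|_{L^1(Q)}$, and we obtain

$$
\|f-g\|_{L^1(Q)}\ge\frac{c_0\delta^s}{2\pi}-2^{D+1-k}.
$$

Taking $k=\lceil C\log B\rceil$ with $C$ large proves (7).

When $2s<d+1$, the exponent of $1/B$ in (4) is smaller than $s$ exactly when $2^D<(d+1)/(2s)$. Thus (4) and (7) give all the lower bounds in the theorem. ∎

### B.5. Upper Bounds for Theorem 7

We first approximate the target on one cell. Let $\Gamma(K)=K^{(d+1)/2-s}$ if $2s<d+1$, and let $\Gamma(K)=\log K$ otherwise.

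**Lemma 10 (Local mixtures of experts).** *There is $c_1>0$ with the following property. Let $f\in\mathcal H^s$, $z\in Q$, $0<r\le1$ and $K\ge2$, and suppose that*

$$
V:=r+r^s\,\Gamma(K)\le c_1.
$$

*For every $m\ge1$, there is a finite convex combination of logistic experts, with weights of norm at most $K/r$, that approximates $f$ uniformly on $\{x:\|x-z\|_\infty\le r\}$ within $C(r/K)^s+C_mK^{-m}$. The constant $C_m$ also depends on $m$.*

*Proof.* We rescale and smooth the target, write it as an integral of logistic experts, and check that this integral is a convex combination.

**Smoothing.** Let $\chi$ be a smooth cutoff that equals $1$ on $[-1,1]^d$ and is supported in $[-2,2]^d$. Let $f_z$ be the Taylor polynomial of $f$ at $z$ of degree $s_0$. Put $F=F_1+F_2$, where

$$
F_1(y)=\chi(y)\big(f_z(z+ry)-f(z)\big),\qquad F_2(y)=\chi(y)\,(f-f_z)(z+ry).
$$

Then $F(y)=f(z+ry)-f(z)$ on $[-1,1]^d$. We have $\|F_1\|_{C^q}\le C_qr$ for every $q$, and Taylor's theorem gives $\|F_2\|_{C^s}\le Cr^s$.

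Fix a real even Schwartz function $\psi$ such that $0\le\widehat\psi\le1$, with $\widehat\psi(\omega)=1$ for $\|\omega\|\le1$ and $\widehat\psi(\omega)=0$ for $\|\omega\|\ge2$. Write $\psi_K=K^d\psi(K\,\cdot)$. For $U$ supported in $[-2,2]^d$ and $K\ge1$,

$$
\|U-U*\psi_K\|_{L^p(\mathbb R^d)}\le C_q\|U\|_{C^q}K^{-q},\qquad p\in\{2,\infty\}.\tag{8}
$$

Indeed, the Taylor remainder of $U(\cdot-h)$ of degree $\lceil q\rceil-1$ has $L^p$ norm at most $C_q\|U\|_{C^q}\|h\|^q$. The function $\psi$ has integral $1$, and its higher moments vanish. Integrating the remainder against $\psi_K$ gives (8).

Let $G=F*\psi_K$. The case $p=\infty$ gives

$$
\sup|F-G|\le C(r/K)^s+C_mK^{-m}.\tag{9}
$$

The case $p=2$ and Plancherel's theorem bound $\int_{\|\omega\|\ge2^j}|\widehat U|^2$ by $C_q\|U\|_{C^q}^22^{-2jq}$ for $j\ge1$. Sum over the dyadic shells up to radius $2K$, with $q=d+1$ for $F_1$ and $q=s$ for $F_2$. On $\|\omega\|\le2$, use the $L^2$ norm of $F$. This yields

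$$
\int|\widehat G(\omega)|^2\|\omega\|^{d+1}\,d\omega\le CV^2.\tag{10}
$$

**An integral of logistic experts.** Fourier inversion in polar coordinates gives $G(y)=\int_{S^{d-1}}G_\theta(\theta^\top y)\,d\theta$, with real profiles

$$
G_\theta(t)=\frac1{2(2\pi)^d}\int_{\mathbb R}\widehat G(\rho\theta)\,|\rho|^{d-1}e^{i\rho t}\,d\rho .
$$

For $d=1$, the measure $d\theta$ is counting measure on $\{-1,1\}$.

The density $K\sigma'(Kt)$ has Fourier transform $(\pi\rho/K)/\sinh(\pi\rho/K)$. This is bounded below by a positive absolute constant on $|\rho|\le2K$, which contains the spectrum of $G_\theta$. Dividing by it defines a real function $u_\theta$ such that

$$
G_\theta'=u_\theta*K\sigma'(K\,\cdot),\qquad
\|u_\theta\|_{L^2(\mathbb R)}^2\le C\int_{\mathbb R}|\widehat G(\rho\theta)|^2\rho^{2d}\,d\rho .
$$

Integrating over $\theta$ and applying (10) gives

$$
\int_{S^{d-1}}\|u_\theta\|_{L^2(\mathbb R)}^2\,d\theta\le CV^2.\tag{11}
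$$

Integrating $G'_\theta$ from $0$ to $\theta^\top y$ gives

$$
G(y)-G(0)=\int_{S^{d-1}}\int_{\mathbb R}u_\theta(t)\Big[\sigma\big(K(\theta^\top y-t)\big)-\sigma(-Kt)\Big]\,dt\,d\theta .
$$

For $y\in[-1,1]^d$ and $|t|>\sqrt d+1$, the bracket has absolute value at most $e^{-K(|t|-\sqrt d)}$. By (11) and Cauchy–Schwarz, discarding these values of $t$ changes the integral by at most $Ce^{-K}$.

**A convex combination.** Let $\nu$ be the measure $|u_\theta(t)|\,dt\,d\theta$ on $|t|\le\sqrt d+1$. By (11), its mass $|\nu|$ is at most $CV$, which is at most $1/8$ if $c_1$ is small.

Put $h_{\theta,t}(y)=\sigma(\pm K(\theta^\top y-t))$, with the sign of $u_\theta(t)$. Using $\sigma(-u)=1-\sigma(u)$, $F(0)=0$ and (9), we find that $f(z+ry)$ is within the stated error of

$$
\gamma+\int h_{\theta,t}(y)\,d\nu,\qquad \gamma:=f(z)-\int h_{\theta,t}(0)\,d\nu\in[1/8,3/4].
$$

The number $\gamma/(1-|\nu|)$ lies in $[1/8,6/7]$, so it is a logistic expert with weight vector zero. The displayed function is therefore an average of logistic experts under a probability measure.

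For each choice of sign, $h_{\theta,t}$ is Lipschitz in $(\theta,t)$, uniformly over $y\in[-1,1]^d$. We can thus replace $\nu$ by a finitely supported measure of the same mass, at arbitrarily small cost in error. Substituting $y=(x-z)/r$ gives expert weights of norm at most $K/r$. ∎

**Assembling the model.** Let $B$ be large. Apply Lemma 3 with

$$
\eta=B^{-s},\qquad r=\left(\frac{C\log B}B\right)^{1-2^{-D}},
$$

where $C$ is large enough that the gate norm is at most $B$. Set

$$
K=\begin{cases}\min\{Br,\ c_2\,r^{-2s/(d+1-2s)}\}&\text{if }2s<d+1,\\ Br&\text{otherwise.}\end{cases}
$$

For a small constant $c_2$ and large $B$, we have $V\le c_1$. We also have $K\ge B^c$ for some $c>0$, so a fixed $m$ gives $K^{-m}\le B^{-s}$.

At each leaf $\ell$, Lemma 10 supplies a convex combination $\sum_i\lambda_ih_i$, with all $\lambda_i>0$, that approximates $f$ within $\ell_\infty$ distance $r$ of $z_\ell$. Replace the leaf by sibling copies carrying the experts $h_i$. Each copy keeps the gate weight of $\ell$ and adds $\log\lambda_i$ to its bias.

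Copy $i$ is then reached with probability $\lambda_iP_\ell(x)$, and the depth is unchanged. The expert weights have norm at most $K/r\le B$. The uniform error of the resulting model is at most

$$
\eta+C(r/K)^s+CB^{-s}.
$$

If $2s\ge d+1$, then $r/K=1/B$. Otherwise

$$
r/K=\max\left\{B^{-1},\ c_2^{-1}r^{(d+1)/(d+1-2s)}\right\}.
$$

In both cases the error is at most $CB^{-\beta_D}(\log B)^C$.

Finally, suppose that only the gate norm is bounded and $2s<d+1$. Take $K=c_2r^{-2s/(d+1-2s)}$ and $\eta=B^{-s(d+1)/(d+1-2s)}$, and choose $m$ so that $K^{-m}\le\eta$. The same construction has error $O(r^{s(d+1)/(d+1-2s)})$, which matches (4) up to logarithmic factors. ∎
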